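\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathbb{N}}
\def\bG{\mathbf{G}}
\def\bP{\mathbf{P}}
\def\bX{\mathbf{X}}
\def\bxi{\boldsymbol{\xi}}
\def\Inf{\operatorname{Inf}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\title[The critical intensity for Gamma limits]{The critical intensity in the four moments theorem\\ for Gamma limits of Poisson homogeneous sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider homogeneous sums of a fixed even order $q$ in independent standardized Poisson variables with intensities at least $\alpha>0$. We ask for which $\alpha$ convergence of the first four moments to those of a centred Gamma law, of arbitrary parameter, forces convergence in distribution. For coefficients of constant sign this happens if and only if $(1+3\alpha)^q-3\alpha^q>3/2$. For $q=2$ the same criterion is valid without a sign condition. For every even $q\ge4$ it is not, as we show by a counterexample with coefficients of both signs. Arbitrary signs are covered once $\alpha>1/(4(q-1))$, so their critical intensity is also of order $1/q$; its exact value remains open for $q\geq4$. Gamma convergence itself is shown to be universal for every $\alpha>0$.
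\end{abstract}

\maketitle

\section{Introduction}

On a Gaussian chaos of fixed order, a few moments can decide convergence in distribution. Nualart and Peccati \cite{NuP} discovered this for normal limits. Nourdin and Peccati \cite{NP} then proved that, in even order, the first four moments also detect a centred Gamma limit. By the work of Nourdin, Peccati and Reinert \cite{NPR}, both kinds of convergence are universal for homogeneous sums: they persist when the Gaussian inputs are replaced by other independent random variables.

For Poisson inputs the normal case is well understood. Peccati and Zheng \cite{PZ} proved the fourth moment theorem and universality for homogeneous sums in Poisson variables whose intensities are bounded below by some $\alpha>0$, the value of $\alpha$ being irrelevant. D\"obler and Peccati \cite{DP} extended the fourth moment theorem to general Poisson chaoses.

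The Gamma case is more delicate. Continuing \cite{PT}, Fissler and Th\"ale \cite{FT} obtained a four moments theorem for Poisson integrals of order two and four, applied it to homogeneous sums, and asked for an extension to all orders. In order two they assume that the $L^4$-norms of the kernels tend to zero. In order four, the corrected statement \cite{FTerr} requires non-negative kernels and further vanishing contractions. The Gamma bound in \cite{DP} applies in every order, but contains a remainder which is not a function of the moments. Milesis and Zheng \cite{MZ} recently showed that this remainder cannot be dropped on a general Poisson chaos, where rare jumps can imitate the moments of a Gamma law. The moment criteria for general homogeneous sums in \cite{NPPS,Sim} concern inputs with vanishing third moment, and so do not cover Poisson variables.

We study how far the result of \cite{FT} on homogeneous sums can be taken when no smallness of the kernels is assumed. Here the value of $\alpha$ turns out to be decisive. Let $\alpha_q$ be the positive solution of
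\[
(1+3\alpha_q)^q-3\alpha_q^q=\tfrac32 .
\]
Our main result, Theorem \ref{thm:main}, states that for even $q$ and coefficients of constant sign, the four moments theorem holds for all Gamma parameters exactly when $\alpha>\alpha_q$. If $q=2$, signs play no role. If $q\ge4$, they do. For instance, at order four and intensity $1/28$ the theorem is true for non-negative coefficients and false for general ones. The counterexample couples an approximately chi-square variable to a single product of Poisson variables. Finally, the theorem holds for arbitrary signs if $\alpha>1/(4(q-1))$. In particular, it holds in every even order, without side conditions, for Poisson variables of mean one. We do not determine the exact critical intensity for arbitrary signs when $q\geq4$.

We apply these results to the universality question of \cite{FT} and to the bound of \cite{DP}. Universality has no threshold: for every $\alpha>0$, a normalized sequence of Poisson homogeneous sums has a centred Gamma limit if and only if its Gaussian counterpart does. In the ranges of $\alpha$ where we prove the four moments theorem, the remainder in the bound of \cite{DP} can be removed.

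Section \ref{sec:prelim} fixes the notation and states the known estimates that we use. The main theorem is formulated in Section \ref{sec:main}, applied in Section \ref{sec:appl} and proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Homogeneous sums}
A \emph{kernel of order $q$} is a finitely supported real function $f$ on the $q$-element subsets of $\NN$. It has \emph{constant sign} if $f\ge0$ or $f\le0$. For a sequence $\bX=\{X_i\colon i\ge1\}$ of independent centred random variables of unit variance, put
\[
Q(f,\bX)=\sum_{|S|=q}f(S)X_S,\qquad X_S=\prod_{i\in S}X_i .
\]
This homogeneous sum is centred and has variance $\|f\|^2=\sum_Sf(S)^2$. In the notation of \cite{FT}, $f(\{i_1,\dots,i_q\})=q!\,h(i_1,\dots,i_q)$.

Let $\partial_if$ be the kernel of order $q-1$ given by $\partial_if(S)=f(S\cup\{i\})$ if $i\notin S$, and by $0$ otherwise. The \emph{influence} of the index $i$ is
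\[
\Inf_i(f)=\|\partial_if\|^2=\sum_{S\ni i}f(S)^2 .
\]

We write $\bG$ for a sequence of independent standard Gaussian variables, and $\bP$ for a sequence of independent variables
\[
P_i\stackrel{d}{=}\frac{\mathrm{Po}(\lambda_i)-\lambda_i}{\sqrt{\lambda_i}} .
\]
We call $\lambda_i$ the \emph{intensity} of $P_i$, and say that $\bP$ is \emph{$\alpha$-tamed} if $\lambda_i\ge\alpha$ for all $i$. With $s_i=\lambda_i^{-1/2}$, the cumulant of $P_i$ of order $k\ge2$ is $s_i^{k-2}$. Hence
\[
\EE[P_i^3]=s_i,\qquad \EE[P_i^4]=3+s_i^2,
\]
and in an $\alpha$-tamed sequence the moments of each order are bounded in terms of $\alpha$. If the $P_i$ are realized as standardized counts of a Poisson measure in disjoint cells, then $Q(f,\bP)$ belongs to the $q$th Poisson chaos.

\subsection{The centred Gamma law}
For $\nu>0$, let $\overline\Gamma_\nu$ be the law of $2X-\nu$, where $X$ is Gamma distributed with shape $\nu/2$ and rate one. It is supported on $[-\nu,\infty)$, and its cumulants of order two, three and four are $2\nu$, $8\nu$ and $48\nu$. Throughout, $Y\sim\overline\Gamma_\nu$. For a centred random variable $F$ with cumulants $\kappa_j(F)$, set
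\[
M(F)=\kappa_4(F)-12\kappa_3(F)+24\kappa_2(F).
\]
If $\EE[F^2]=2\nu$, then $M(F)=\EE[F^4]-12\EE[F^3]-12\nu^2+48\nu$.

\subsection{Three known estimates}
Let $f$ be a kernel of order $q$. First, for $p\ge2$,
\begin{equation}\label{eq:hyper}
\EE|Q(f,\bX)|^p\le C\|f\|^p,
\end{equation}
where $C$ depends only on $q$, $p$ and a bound for $\sup_i\EE|X_i|^p$; see \cite[Lemma 4.2]{NPR}.

Second, we need the invariance principle of \cite{MOO}, in the form of \cite[Theorem 4.1]{NPR}. If $\|f\|=1$ and $\varphi$ has three bounded derivatives, then
\begin{equation}\label{eq:inv}
|\EE\varphi(Q(f,\bX))-\EE\varphi(Q(f,\bG))|\le C\max_i\Inf_i(f)^{1/2},
\end{equation}
where $C$ depends only on $q$, $\varphi$ and a bound for $\sup_i\EE|X_i|^3$.

Third, let $d_2(F,Y)$ be the supremum of $|\EE\varphi(F)-\EE\varphi(Y)|$ over all $\varphi$ such that $\varphi$ and $\varphi'$ are $1$-Lipschitz. If $F=Q(f,\bP)$ has variance $2\nu$, then \cite[Theorem 1.7]{DP} gives
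\begin{equation}\label{eq:DP}
d_2(F,Y)\le C_1(\nu)\sqrt{|M(F)|}+C_2(\nu)\Big(\frac1q\sum_is_i^2\,\EE[Q(\partial_if,\bP)^4]\Big)^{1/2}.
\end{equation}
The regularity assumption of that theorem holds by \cite[Remark 1.2]{DP}. The sum in \eqref{eq:DP} is the integrated fourth moment of the add-one cost of $F$, because an additional point in the $i$th cell changes $F$ by $s_iQ(\partial_if,\bP)$.

\section{Four moments theorems}\label{sec:main}

\subsection{The question and earlier results}
Fix $q\ge2$ and $\alpha,\nu>0$. We consider sequences
\begin{equation}\label{eq:setting}
F_n=Q(f_n,\bP_n),\qquad \lim_{n\to\infty}\|f_n\|^2=2\nu,
\end{equation}
where each $f_n$ is a kernel of order $q$ and each $\bP_n$ is $\alpha$-tamed. The two assertions to be compared are:
\begin{itemize}
\item[(i)] $F_n$ converges in distribution to $Y\sim\overline\Gamma_\nu$;
\item[(ii)] $\EE[F_n^4]-12\EE[F_n^3]\to12\nu^2-48\nu$, or equivalently $M(F_n)\to0$.
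\end{itemize}
By \eqref{eq:hyper}, all powers of $F_n$ are uniformly integrable, so (i) always implies (ii).

With $\bG$ in place of $\bP_n$, the converse holds for every even $q$ \cite[Theorem 1.2]{NP}. For Poisson inputs it holds if $q=2$ and the associated integral kernels tend to zero in $L^4$ \cite[Theorem 4.6]{FT}. For general $q$ it holds if the last term in \eqref{eq:DP} tends to zero. We are interested in the converse without such hypotheses.

\begin{definition}
The four moments theorem \emph{holds at $(q,\alpha)$} if (ii) implies (i) for every $\nu>0$ and every sequence \eqref{eq:setting}. It holds at $(q,\alpha)$ \emph{for kernels of constant sign} if this is true whenever each $f_n$ has constant sign.
\end{definition}

Both properties are preserved when $\alpha$ is increased.

\subsection{The critical intensity}
The polynomial
\[
K_q(\lambda)=(1+3\lambda)^q-3\lambda^q
\]
has positive coefficients, and $K_q(0)=1$. Thus there is a unique $\alpha_q>0$ with $K_q(\alpha_q)=3/2$. Since $K_q(\lambda)\ge1+3q\lambda$, we have $\alpha_q\le1/(6q)$. Moreover,
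\[
\alpha_2=\frac1{\sqrt3}-\frac12=0.07735\ldots,\qquad
\alpha_4=0.03556\ldots,\qquad
\lim_{q\to\infty}q\alpha_q=\frac{\log(3/2)}3=0.135\ldots
\]

\begin{theorem}[Critical intensity for the four moments theorem]\label{thm:main}
Let $q\ge2$ be even and let $\alpha>0$.
\begin{itemize}
\item[(a)] The four moments theorem holds at $(q,\alpha)$ for kernels of constant sign if and only if $\alpha>\alpha_q$.
\item[(b)] It holds at $(2,\alpha)$ if and only if $\alpha>\alpha_2$.
\item[(c)] It holds at $(q,\alpha)$ if $\alpha>1/(4(q-1))$.
\item[(d)] If $q\ge4$, there is $\alpha_q'>\alpha_q$ such that it fails at $(q,\alpha)$ for all $\alpha\le\alpha_q'$. One can take $\alpha_4'=1/28$.
\end{itemize}
Each failure is witnessed, for some $\nu>0$, by a single homogeneous sum in identically distributed Poisson variables whose first four moments equal those of $\overline\Gamma_\nu$. Except at $\alpha=\alpha_q$ in {\rm(a)} and {\rm(b)}, such a sum exists for every sufficiently large $\nu$.
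\end{theorem}

Three comments are in order.
\begin{itemize}
\item[(1)] The positive statements are not vacuous. For even $q$ and integer $\nu$, sums of $\nu$ independent copies of the variables $H_n$ in \eqref{eq:Hn} have non-negative kernels and satisfy (i).
\item[(2)] The thresholds refer to all values of $\nu$ simultaneously. We make no claim of sharpness for one prescribed $\nu$.
\item[(3)] Let $\beta_q$ be the infimum of all $\alpha$ such that the four moments theorem holds at $(q,\alpha)$. Then $\beta_2=\alpha_2$, whereas
\[
\alpha_q<\beta_q\le\frac1{4(q-1)}\qquad\text{for even }q\ge4 .
\]
The ratio of the two bounds tends to a limit smaller than $2$. The gap above $\alpha_q$ that our example produces is narrow ($1/28=0.03571\ldots$), and we do not know whether $\beta_q/\alpha_q\to1$.
\end{itemize}

\section{Application to universality and to rates of convergence}\label{sec:appl}

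\subsection{Universality}
In \cite[Theorem 4.6]{FT}, universality is deduced from the moment criterion and inherits its hypotheses. The next result shows that it survives where the moment criterion fails.

\begin{theorem}[Gamma universality at every intensity]\label{thm:univ}
Let $q\ge2$ and $\alpha,\nu>0$. For a sequence \eqref{eq:setting}, assertion {\rm(i)} is equivalent to each of the following:
\begin{itemize}
\item[(iii)] $Q(f_n,\bG)$ converges in distribution to $Y$;
\item[(iv)] $Q(f_n,\bX)$ converges in distribution to $Y$ for every sequence $\bX$ of independent centred variables of unit variance with $\sup_i\EE|X_i|^3<\infty$.
\end{itemize}
In the positive cases of Theorem \ref{thm:main}, all of {\rm(i)--(iv)} are equivalent.
\end{theorem}

\begin{proof}
Clearly (iv) implies (iii). By \eqref{eq:inv}, it is therefore enough to show that each of (i) and (iii) forces $\max_i\Inf_i(f_n)\to0$. The last sentence then follows from Theorem \ref{thm:main}.

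Assume (i), and suppose that $\Inf_{i_n}(f_n)\ge\varepsilon>0$ along a subsequence. Write
\[
F_n=V_n+P^{(n)}U_n,\qquad U_n=Q(\partial_{i_n}f_n,\bP_n),
\]
where $P^{(n)}$ is the $i_n$th element of $\bP_n$ and is independent of $(U_n,V_n)$.

As $q\ge2$, the variable $U_n$ is centred. Its variance is at least $\varepsilon$, and its fourth moment is bounded by \eqref{eq:hyper}. H\"older's inequality $\EE[U_n^2]\le(\EE|U_n|)^{2/3}(\EE[U_n^4])^{1/3}$ shows that $\EE[U_n^-]=\frac12\EE|U_n|$ is bounded away from zero. Since
\[
\EE[U_n^-]\le\delta+\big(\EE[U_n^2]\,\PP(U_n\le-\delta)\big)^{1/2}
\]
for all $\delta>0$, we can fix $\delta>0$ with $\PP(U_n\le-\delta)\ge\delta$ along the subsequence. By Chebyshev's inequality there is $L>0$ with $\PP(V_n>L)\le\delta/2$.

Put $t=(L+\nu+1)/\delta$. Then
\[
\rho=\inf_{\lambda\ge\alpha}\PP\big(\mathrm{Po}(\lambda)>\lambda+t\sqrt\lambda\big)>0,
\]
by the central limit theorem for large $\lambda$ and by stochastic monotonicity for bounded $\lambda$. Independence gives $\PP(F_n\le-\nu-1)\ge\rho\delta/2$. This contradicts (i), because $Y\ge-\nu$. Under (iii) the same argument applies with $\rho=\PP(G_1>t)$.
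\end{proof}

\begin{remark}
For odd $q$ the law of $Q(f_n,\bG)$ is symmetric, so (i) cannot occur. This is why Theorem \ref{thm:main} is stated for even orders. On a general Poisson chaos, by contrast, Gamma limits occur in every order \cite{MZ}.
\end{remark}

\subsection{A bound without remainder}

\begin{corollary}
Let $q\ge2$ be even, let $\bP$ be $\alpha$-tamed, and let $F=Q(f,\bP)$ have order $q$ and variance $2\nu>0$. Suppose that $\alpha>1/(4(q-1))$, or that $\alpha>\alpha_q$ and either $q=2$ or $f$ has constant sign. Then $M(F)\ge0$ and
\[
d_2(F,Y)\le C\sqrt{\EE[F^4]-12\EE[F^3]-12\nu^2+48\nu},
\]
where $C$ depends only on $q$, $\alpha$ and $\nu$.
\end{corollary}

\begin{proof}
Insert the estimate \eqref{eq:remainder}, proved below, into \eqref{eq:DP}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Strategy of the proof}
The positive statements follow from an inequality
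\begin{equation}\label{eq:goal}
M(Q(f,\bP))\ge c\sum_i\Inf_i(f)^2,\qquad c=c(q,\alpha)>0 .
\end{equation}
To prove it, we pass to two-point variables with the same first three moments as the $P_i$ and complete a square. This bounds $M$ from below by a quartic form $A(f)$, whose coefficients are computed in Lemma \ref{lem:weights}. All off-diagonal coefficients are non-negative, and for equal intensities the diagonal ones change sign exactly at $\alpha_q$. This gives the positive half of (a), and one further square gives that of (b). Part (c) comes from a spectral identity. The counterexamples are obtained from homogeneous sums with $M<0$ by adding rescaled independent copies.

\subsection{Preparatory steps}
Fix a kernel $f$ of order $q\ge2$ and an $\alpha$-tamed sequence $\bP$, and put $F=Q(f,\bP)$. Let $\bxi=\{\xi_i\colon i\ge1\}$ be independent centred variables such that $\xi_i$ takes as its values the two roots of $x^2=1+s_ix$. Then
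\begin{equation}\label{eq:xi}
\EE[\xi_i^2]=1,\qquad\EE[\xi_i^3]=s_i=\EE[P_i^3],\qquad\EE[\xi_i^4]=1+s_i^2=\EE[P_i^4]-2 .
\end{equation}
The products $\xi_S$ form an orthonormal basis of $L^2(\sigma(\bxi))$. Let $J_p$ be the orthogonal projection onto the span of those with $|S|=p$. Set
\[
B=Q(f,\bxi),\qquad A(f)=\kappa_4(F)-\tfrac32\|J_q(B^2)\|_2^2 .
\]
By \eqref{eq:xi}, $\EE[F^2]=\|B\|_2^2$ and $\EE[F^3]=\EE[B^3]=\langle J_q(B^2),B\rangle$. Therefore
\begin{equation}\label{eq:square}
M(F)=A(f)+\tfrac32\|J_q(B^2)-4B\|_2^2\ge A(f).
\end{equation}

For a quadruple $\mathbf S=(S_1,S_2,S_3,S_4)$ of $q$-element sets, let $T_k$ be the set of indices lying in exactly $k$ of its four entries. Call $\mathbf S$ \emph{admissible} if $T_1=\emptyset$. Let $\pi$ run over the three pairings $12|34$, $13|24$ and $14|23$. We use the following notation:
\begin{itemize}
\item $n_\pi$ is the number of indices outside $T_4$ that occur on both sides of $\pi$;
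\item $d(\mathbf S)$ is the number of pairings in which each side consists of two equal sets;
\item $e_k$ is the $k$th elementary symmetric polynomial in the numbers $s_i^2$, $i\in T_4$, with $e_0=1$, and $e_k=0$ if $k<0$ or $k>|T_4|$.
\end{itemize}

\begin{lemma}\label{lem:weights}
One has $A(f)=\sum_{\mathbf S}\omega(\mathbf S)f(S_1)f(S_2)f(S_3)f(S_4)$, where the sum is over admissible quadruples and
\begin{equation}\label{eq:omega}
\omega(\mathbf S)=\Big(\prod_{i\in T_3}s_i\Big)\Big(\prod_{i\in T_4}(3+s_i^2)-\frac12\sum_\pi e_{q-n_\pi}\Big)-d(\mathbf S).
\end{equation}
Moreover, every admissible quadruple satisfies
\begin{equation}\label{eq:count}
\sum_\pi n_\pi=4(q-|T_4|).
\end{equation}
\end{lemma}

\begin{proof}
The expectation $\EE[P_{S_1}P_{S_2}P_{S_3}P_{S_4}]$ vanishes unless $\mathbf S$ is admissible, in which case it equals $\prod_{T_3}s_i\prod_{T_4}(3+s_i^2)$. The term $d(\mathbf S)$ accounts for $3\EE[F^2]^2$.

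Next take $\pi=12|34$. Suppose that the index $i$ lies in $k_i$ of the sets $S_1,S_2$ and in $l_i$ of the sets $S_3,S_4$. Then
\[
\sum_pz^p\langle J_p(\xi_{S_1}\xi_{S_2}),J_p(\xi_{S_3}\xi_{S_4})\rangle
=\prod_i\Big(\EE[\xi_i^{k_i}]\,\EE[\xi_i^{l_i}]+z\,\EE[\xi_i^{k_i+1}]\,\EE[\xi_i^{l_i+1}]\Big).
\]
The $i$th factor is symmetric in $(k_i,l_i)$ and takes the following values:
\[
\begin{array}{c|cccccc}
(k_i,l_i)&(0,0)&(0,1)&(0,2)&(1,1)&(1,2)&(2,2)\\\hline
\text{factor}&1&0&1&z&zs_i&1+zs_i^2
\end{array}
\]
So the coefficient of $z^q$ is $e_{q-n_\pi}\prod_{T_3}s_i$ for admissible $\mathbf S$, and zero otherwise. Multiplying by $f(S_1)\cdots f(S_4)$ and summing gives $\|J_q(B^2)\|_2^2$. The same holds for the other two pairings, and \eqref{eq:omega} follows.

An index in $T_2$ occurs on both sides of exactly two pairings, and an index in $T_3$ on both sides of all three. Hence $\sum_\pi n_\pi=2|T_2|+3|T_3|=4q-4|T_4|$.
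\end{proof}

\begin{lemma}\label{lem:signs}
Let $\alpha>\alpha_q$ and put $\gamma=1-3/(2K_q(\alpha))\in(0,1)$. Then $\omega(\mathbf S)\ge0$ for every admissible $\mathbf S$. Moreover, $\omega(S,S,S',S')\ge\gamma$ whenever $S\cap S'\ne\emptyset$.
\end{lemma}

\begin{proof}
Put $m=|T_4|$ and note that
\begin{equation}\label{eq:expand}
\prod_{i\in T_4}(3+s_i^2)=\sum_{k=0}^m3^{m-k}e_k .
\end{equation}
Since $\omega$ is invariant under permutations of the four sets, there are three cases.

\emph{Case 1: $d(\mathbf S)=0$.} Then $m<q$. By \eqref{eq:count}, at most two pairings satisfy $q-n_\pi=m$. In $\frac12\sum_\pi e_{q-n_\pi}$, the coefficient of $e_m$ is therefore at most $1$, and that of any other $e_k$ is at most $3/2$. Comparison with \eqref{eq:expand} gives $\omega(\mathbf S)\ge0$.

\emph{Case 2: $\mathbf S=(S,S,S',S')$ with $S\ne S'$.} Here $m=|S\cap S'|<q$ and $d(\mathbf S)=1$. The numbers $n_\pi$ are $0$, $2(q-m)$ and $2(q-m)$. Thus
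\[
\omega(\mathbf S)=\sum_{k=0}^m3^{m-k}e_k-e_{2m-q}-1 .
\]
This vanishes if $m=0$. If $m\ge1$, it is at least $3^m-2\ge1$.

\emph{Case 3: $\mathbf S=(S,S,S,S)$.} Now
\[
\omega(\mathbf S)=\prod_{i\in S}(3+s_i^2)-3-\frac32\prod_{i\in S}s_i^2
=\Big(\prod_{i\in S}(3+s_i^2)-3\Big)\Big(1-\frac3{2K_S}\Big),
\]
where $K_S=\prod_{i\in S}(1+3\lambda_i)-3\prod_{i\in S}\lambda_i$. This is a polynomial in the $\lambda_i$ with non-negative coefficients, so $K_S\ge K_q(\alpha)$. Hence $\omega(\mathbf S)\ge6\gamma$.
\end{proof}

\subsection{Proof of the implication (ii) $\Longrightarrow$ (i)}

\begin{proposition}\label{prop:sharp}
Let $\alpha>\alpha_q$. If $f$ has constant sign, or if $q=2$, then
\[
A(f)\ge\frac\gamma q\sum_i\Inf_i(f)^2 .
\]
\end{proposition}

\begin{proof}
Since $\sum_i\Inf_i(f)^2=\sum_{S,S'}|S\cap S'|f(S)^2f(S')^2$, it suffices to prove
\begin{equation}\label{eq:overlap}
A(f)\ge\gamma\sum_{S\cap S'\ne\emptyset}f(S)^2f(S')^2 .
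\end{equation}
For kernels of constant sign, this is immediate from Lemmas \ref{lem:weights} and \ref{lem:signs}.

Let $q=2$ and write $f_{ij}=f(\{i,j\})$. An admissible quadruple is a list of four edges forming a multigraph with no vertex of degree one. Apart from a fourfold edge, there are four possibilities, with the following weights by \eqref{eq:omega}:
\begin{itemize}
\item two disjoint double edges, with $\omega=0$;
\item a cycle of length four, with $\omega=0$;
\item two double edges meeting in $i$, with $\omega=1+s_i^2$;
\item a triangle in which the edge $\{i,j\}$ is doubled, with $\omega=s_is_j/2$.
\end{itemize}
Each multigraph of the third type can be listed in $6$ ways, and each of the fourth type in $12$ ways. Consequently, the off-diagonal part of $A(f)$ equals
\begin{align*}
&3\sum_{i<j}f_{ij}^2\sum_{k\notin\{i,j\}}\Big((1+s_i^2)f_{ik}^2+(1+s_j^2)f_{jk}^2+2s_is_jf_{ik}f_{jk}\Big)\\
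&\qquad=3\sum_{i<j}f_{ij}^2\sum_{k\notin\{i,j\}}\Big(f_{ik}^2+f_{jk}^2+(s_if_{ik}+s_jf_{jk})^2\Big)
\ge3\sum_{|S\cap S'|=1}f(S)^2f(S')^2 .
\end{align*}
The diagonal part is at least $\gamma\sum_Sf(S)^4$ by Lemma \ref{lem:signs}. This proves \eqref{eq:overlap}.
\end{proof}

The next proof uses the identity \eqref{eq:spectral}, which belongs to the spectral approach to fourth moment theorems of \cite{Led,ACP}. Its Poisson and two-point versions go back to \cite{DP} and \cite{DK}; we include the short derivation. The point here is that the excess of $\EE[P_i^4]$ over $\EE[\xi_i^4]$ can absorb its negative term.

\begin{proposition}\label{prop:signed}
If $\alpha>1/(4(q-1))$, then every kernel $f$ of order $q$ satisfies
\[
A(f)\ge\frac{4(q-1)-\alpha^{-1}}{2q}\sum_i\Inf_i(f)^2 .
\]
\end{proposition}

\begin{proof}
The two values of $\xi_i$ differ by $\delta_i=(4+s_i^2)^{1/2}$. For a function $U$ of finitely many $\xi_j$, let $U_i^+$ and $U_i^-$ be obtained by giving $\xi_i$ its larger and its smaller value. Expansion in the basis $\{\xi_S\}$ shows that
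\[
\sum_pp\,\langle J_pU,J_pV\rangle=\sum_i\delta_i^{-2}\,\EE[(U_i^+-U_i^-)(V_i^+-V_i^-)].
\]
Apply this to $(U,V)=(B^3,B)$ and to $(U,V)=(B^2,B^2)$, and use
\[
4(x^3-y^3)(x-y)-3(x^2-y^2)^2=(x-y)^4 .
\]
Since $B_i^+-B_i^-=\delta_iQ(\partial_if,\bxi)$, we obtain
\[
4q\,\EE[B^4]-3\sum_pp\,\|J_p(B^2)\|_2^2=\sum_i\delta_i^2\,\EE[Q(\partial_if,\bxi)^4].
\]
As $\EE[B^4]=\sum_{p=0}^{2q}\|J_p(B^2)\|_2^2$, this can be rewritten as
\begin{equation}\label{eq:spectral}
\EE[B^4]=3\sum_{p=0}^{2q}\Big(1-\frac p{2q}\Big)\|J_p(B^2)\|_2^2-\frac1{2q}\sum_i(4+s_i^2)\,\EE[Q(\partial_if,\bxi)^4].
\end{equation}

On the other hand, \eqref{eq:xi} gives, for every quadruple,
\[
\EE[P_{S_1}\cdots P_{S_4}]=\sum_{I\subseteq T_4}2^{|I|}\,\EE[\xi_{S_1\setminus I}\cdots\xi_{S_4\setminus I}].
\]
Summing over all quadruples yields
\[
\EE[F^4]=\sum_I2^{|I|}\,\EE\Big[\Big(\sum_{S\supseteq I}f(S)\xi_{S\setminus I}\Big)^4\Big]\ge\EE[B^4]+2\sum_i\EE[Q(\partial_if,\bxi)^4].
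\]
Insert \eqref{eq:spectral}, and keep only the terms $p=0$ and $p=q$ of its first sum. These equal $3\EE[F^2]^2$ and $\frac32\|J_q(B^2)\|_2^2$, so
\[
A(f)\ge\sum_i\Big(2-\frac{4+s_i^2}{2q}\Big)\EE[Q(\partial_if,\bxi)^4].
\]
It remains to use $s_i^2\le\alpha^{-1}$ and $\EE[Q(\partial_if,\bxi)^4]\ge\Inf_i(f)^2$.
\end{proof}

By \eqref{eq:square} and the two propositions, \eqref{eq:goal} holds in all positive cases of Theorem \ref{thm:main}. Together with \eqref{eq:hyper}, it gives
\begin{equation}\label{eq:remainder}
\sum_is_i^2\,\EE[Q(\partial_if,\bP)^4]\le C(q,\alpha)\,M(F).
\end{equation}
Now assume (ii), and rescale $F_n$ to have variance exactly $2\nu$. The scaling factors tend to one and the moments of $F_n$ are bounded, so $M$ still tends to zero. Assertion (i) follows from \eqref{eq:DP} and \eqref{eq:remainder}. This proves (c) and the `if' parts of (a) and (b).

\subsection{Counterexamples up to the critical intensity}
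From now on, all intensities are equal to some $\lambda>0$. A homogeneous sum in Poisson variables takes countably many values, so its law is never $\overline\Gamma_\nu$. If it has the same first four moments as $\overline\Gamma_\nu$, then the corresponding constant sequence satisfies (ii) but not (i). The four moments theorem then fails at $(q,\alpha)$ for all $\alpha\le\lambda$.

\begin{lemma}\label{lem:match}
Let $Z$ be a homogeneous sum of order $q$ and intensity $\lambda$ with $\kappa_4(Z)>0$ and $M(Z)<0$. For every sufficiently large $\nu$, some finite linear combination of independent copies of $Z$, with positive coefficients, has the same first four moments as $\overline\Gamma_\nu$.
\end{lemma}

Such a combination is again a homogeneous sum of order $q$ and intensity $\lambda$. Its kernel is non-negative if that of $Z$ is.

\begin{proof}
Write $\kappa_j=\kappa_j(Z)$. From $12\kappa_3>\kappa_4+24\kappa_2\ge2\sqrt{24\kappa_2\kappa_4}$ we get $\kappa_3>0$ and $3\kappa_3^2>2\kappa_2\kappa_4$. Hence
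\[
m=\frac{4\kappa_2}{\kappa_3}>0,\qquad\sigma^2=\frac{24\kappa_2}{\kappa_4}-m^2>0 .
\]
Put $(c_1,c_2,c_3)=(m/2,\,m,\,m+4\sigma^2/m)$. The law on $\{c_1,c_3\}$ with mean $m$ has variance $2\sigma^2$. Averaging it with the point mass at $c_2$ gives a law with positive weights $w_1,w_2,w_3$, mean $m$ and variance $\sigma^2$. With $p_k=2w_k/(\kappa_2c_k^2)$, we have
\begin{equation}\label{eq:system}
\kappa_2\sum_kp_kc_k^2=2,\qquad\kappa_3\sum_kp_kc_k^3=8,\qquad\kappa_4\sum_kp_kc_k^4=48 .
\end{equation}
The Jacobian of this system with respect to $(c_1,c_2,c_3)$ is a non-zero multiple of a Vandermonde determinant, and so does not vanish. Replace $p_k$ by $\lfloor\nu p_k\rfloor/\nu$. For all large $\nu$, the implicit function theorem provides a positive solution $(c_1',c_2',c_3')$ of the new system. For $k=1,2,3$, take $\lfloor\nu p_k\rfloor$ copies of $c_k'Z$, all independent. Their total sum is centred and has cumulants $2\nu$, $8\nu$ and $48\nu$.
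\end{proof}

Our basic example is a single product. Products of compensated counts of small cells also underlie the rare-jump constructions in \cite{MZ}. Let
\begin{equation}\label{eq:Z}
Z=aP_1\cdots P_q,\qquad a=4\lambda^{q/2}.
\end{equation}
Then $\kappa_2(Z)=a^2$, $\kappa_3(Z)=4a^2$ and $\kappa_4(Z)=16a^2K_q(\lambda)$. In particular,
\begin{equation}\label{eq:MZ}
M(Z)=16a^2\big(K_q(\lambda)-\tfrac32\big).
\end{equation}
If $\lambda<\alpha_q$, Lemma \ref{lem:match} applies. If $\lambda=\alpha_q$, then $Z$ itself has the first four moments of $\overline\Gamma_\nu$ for $\nu=a^2/2$. This completes the proof of (a) and (b).

\subsection{A signed counterexample beyond the critical intensity}
Let $q=2r$ with $r\ge2$, and let $N$ be a standard Gaussian variable independent of $\bP$. At $\lambda=\alpha_q$, both $Z$ and $N^2-1$ satisfy $M=0$, and so does their sum. We shall make $M$ negative by coupling the two.

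\begin{lemma}\label{lem:couple}
Let $(Z,W)$ be independent of $N$ and have moments of all orders, with $\EE[Z]=0$. Then $F_\infty=N^2-1+2NW+Z$ satisfies
\[
M(F_\infty)=M(Z)-48\,\EE[ZW^2]+24\Cov(Z^2,W^2)+48\Var(W^2).
\]
\end{lemma}

\begin{proof}
Given $(Z,W)$, the first four moments of $N^2-1+2NW$ are
\[
0,\qquad 2+4W^2,\qquad 8+24W^2,\qquad 60+240W^2+48W^4 .
\]
Expanding the powers of $F_\infty$, we find
\begin{align}
\kappa_2(F_\infty)&=2+4\EE[W^2]+\kappa_2(Z),\notag\\
\kappa_3(F_\infty)&=8+24\EE[W^2]+12\EE[ZW^2]+\kappa_3(Z),\notag\\
\kappa_4(F_\infty)&=48+192\EE[W^2]+96\EE[ZW^2]+24\Cov(Z^2,W^2)+48\Var(W^2)+\kappa_4(Z).\label{eq:k4}
\end{align}
The claim follows from the definition of $M$.
\end{proof}

We therefore need a sum $W$ of order $r$ whose square correlates with $Z$ much more strongly than with $Z^2$. This is where signs enter. Take $Z$ from \eqref{eq:Z} and, for $t>0$, put
\[
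W=\sqrt t\,W_0,\qquad W_0=2^{-r/2}\big(P_1+(-1)^{r-1}P_2\big)\prod_{j=2}^r(P_{2j-1}-P_{2j}).
\]
For $\epsilon=\pm1$ one has
\[
\tfrac12\EE[P_1P_2(P_1+\epsilon P_2)^2]=\epsilon,\qquad
\tfrac12\EE[P_1^2P_2^2(P_1+\epsilon P_2)^2]=3+\frac{1+\epsilon}\lambda .
\]
Hence $\EE[W_0^2]=1$, $\EE[ZW_0^2]=a$ and $\EE[Z^2W_0^2]=a^2b$, where
\[
b=\begin{cases}3^r&\text{if $r$ is even},\\3^{r-1}(3+2/\lambda)&\text{if $r$ is odd}.\end{cases}
\]
All terms in \eqref{eq:k4} are non-negative, so $\kappa_4(F_\infty)>0$. With $v=\Var(W_0^2)>0$, Lemma \ref{lem:couple} gives
\[
M(F_\infty)=M(Z)-24a\big(2-a(b-1)\big)t+48vt^2 .
\]

Suppose that $\lambda\le1/24$. Since $r\ge2$,
\[
ab\le4(3\lambda)^{r-1}(3\lambda+2)\le\tfrac{17}{16}<2 .
\]
We may thus choose $t=a(2-a(b-1))/(4v)>0$. By \eqref{eq:MZ}, this leads to
\begin{equation}\label{eq:final}
\frac{M(F_\infty)}{a^2}=16\big(K_q(\lambda)-\tfrac32\big)-\frac{3\big(2-a(b-1)\big)^2}{v}.
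\end{equation}
We have $\alpha_q<1/24$, because $K_q(1/24)>1+q/8\ge3/2$. The right-hand side of \eqref{eq:final} is continuous in $\lambda$ and strictly negative at $\lambda=\alpha_q$. It is therefore negative at some $\lambda=\alpha_q'\in(\alpha_q,1/24]$.

For $q=4$ and $\lambda=1/28$, we have $a=1/196$, $b=9$ and $\EE[P_1^4]=31$. Thus $\frac14\EE[(P_1-P_2)^4]=17$ and $v=17^2-1=288$. Furthermore,
\[
K_4(1/28)-\frac32=\frac{31^4-3}{28^4}-\frac32=\frac{1534}{614656}>0,
\]
so that $1/28>\alpha_4$. The right-hand side of \eqref{eq:final} equals
\[
\frac{1534}{38416}-\frac{1536}{38416}<0 .
\]
Hence we can take $\alpha_4'=1/28$.

It remains to replace $N$ by Poisson variables of intensity $\lambda=\alpha_q'$. Let $R_1,R_2,\dots$ be the products of the $P_i$ over pairwise disjoint $r$-element subsets of $\{q+1,q+2,\dots\}$, and put
\begin{equation}\label{eq:Hn}
N_n=\frac1{\sqrt n}\sum_{j=1}^nR_j,\qquad
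H_n=\frac2n\sum_{1\le j<k\le n}R_jR_k=N_n^2-\frac1n\sum_{j=1}^nR_j^2 .
\end{equation}
The pair $(N_n,H_n)$ is independent of $(Z,W)$. By the central limit theorem and the law of large numbers, it converges in distribution to $(N,N^2-1)$. Consequently,
\[
F_n=H_n+2N_nW+Z
\]
converges in distribution to $F_\infty$. Each $F_n$ is a homogeneous sum of order $q$ and intensity $\alpha_q'$, and the variances are bounded. By \eqref{eq:hyper}, all moments converge. For large $n$ we thus have $\kappa_4(F_n)>0$ and $M(F_n)<0$. Applying Lemma \ref{lem:match} to one such $F_n$ proves (d) and completes the proof of Theorem \ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{ACP} E. Azmoodeh, S. Campese and G. Poly, Fourth moment theorems for Markov diffusion generators, \emph{J. Funct. Anal.} \textbf{266} (2014).

\bibitem{DK} C. D\"obler and K. Krokowski, On the fourth moment condition for Rademacher chaos, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{55} (2019).

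\bibitem{DP} C. D\"obler and G. Peccati, The fourth moment theorem on the Poisson space, \emph{Ann. Probab.} \textbf{46} (2018); arXiv:1701.03120.

\bibitem{FT} T. Fissler and C. Th\"ale, A four moments theorem for Gamma limits on a Poisson chaos, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{13} (2016); arXiv:1502.01568.

\bibitem{FTerr} T. Fissler and C. Th\"ale, Erratum to: ``A four moments theorem for Gamma limits on a Poisson chaos'', \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{14} (2017), 245--247.

\bibitem{Led} M. Ledoux, Chaos of a Markov operator and the fourth moment condition, \emph{Ann. Probab.} \textbf{40} (2012).

\bibitem{MZ} D. Milesis and G. Zheng, Gamma approximation and Poisson--Gaussian invariance principle on Poisson chaos, arXiv:2609.02136 (2026).

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} \textbf{171} (2010).

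\bibitem{NP} I. Nourdin and G. Peccati, Noncentral convergence of multiple integrals, \emph{Ann. Probab.} \textbf{37} (2009); arXiv:0709.3903.

\bibitem{NPPS} I. Nourdin, G. Peccati, G. Poly and R. Simone, Classical and free fourth moment theorems: universality and thresholds, \emph{J. Theoret. Probab.} \textbf{29} (2016); arXiv:1407.6216.

\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert, Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos, \emph{Ann. Probab.} \textbf{38} (2010), 1947--1985.

\bibitem{NuP} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} \textbf{33} (2005).

\bibitem{PT} G. Peccati and C. Th\"ale, Gamma limits and $U$-statistics on the Poisson space, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{10} (2013); arXiv:1301.7289.

\bibitem{PZ} G. Peccati and C. Zheng, Universal Gaussian fluctuations on the discrete Poisson chaos, \emph{Bernoulli} \textbf{20} (2014); arXiv:1110.5723.

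\bibitem{Sim} R. Simone, \emph{Universality and Fourth Moment Theorem for homogeneous sums. Orthogonal polynomials and apolarity}, arXiv:1705.03294.

\end{thebibliography}

\end{document}
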